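# A short proof of stability and robustness for ℓ₁-minimizations with Weibull matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\in\mathbb R^{m\times N}$ be a Weibull random matrix with exponent $1\le r\le 2$, and let $N/m$ exceed an absolute constant. Foucart proved that, with high probability, equality-constrained $\ell_1$-minimization is stable and robust for sparsity levels up to a constant multiple of $m/\ln(eN/m)$. We give a short self-contained proof of this theorem and of its companion on inequality-constrained minimization with redundant dictionaries. Two union bounds over explicit finite sets do the work. The robust null space property comes from the integer points of an $\ell_1$-ball, and the quotient property comes from the possible vertices of a random polytope. No volumetric nets, empirical process theory, or Gluskin–Kwapień estimates are needed.

*Key words:* compressive sensing, basis pursuit, robust null space property, quotient property, Weibull random variables, redundant dictionaries.

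## 1 Background and Contributions

We consider the recovery of a vector $\mathbf x\in\mathbb C^N$ from $m\ll N$ noisy measurements $\mathbf y=A\mathbf x+\mathbf e$. The vector is assumed to be nearly $s$-sparse, in the sense that its $\ell_1$-distance $\sigma_s(\mathbf x)_1$ to the vectors with at most $s$ nonzero entries is small. When the size of $\mathbf e$ is unknown, one can use the decoder
$$\Delta_1(\mathbf y):=\operatorname*{argmin}_{\mathbf z\in\mathbb C^N}\|\mathbf z\|_1\quad\text{subject to }A\mathbf z=\mathbf y .$$
Wojtaszczyk [19] showed that it tolerates noise when $A$ is Gaussian. In a related problem, studied for tight frames in [1], a signal $\mathbf f\in\mathbb C^n$ has nearly sparse coefficients $B^\dagger\mathbf f$. Here $B\in\mathbb C^{n\times N}$ has rank $n$ and $B^\dagger:=B^*(BB^*)^{-1}$. Given a bound $\eta$ on the noise, the decoder is
$$\Lambda_{1,\eta}(\mathbf y):=\operatorname*{argmin}_{\mathbf g\in\mathbb C^n}\|B^\dagger\mathbf g\|_1\quad\text{subject to }\|A\mathbf g-\mathbf y\|_2\le\eta .$$
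In both definitions, any minimizer may be chosen.

Foucart [6] analyzed these decoders for *Weibull matrices*. Such a matrix has $m$ rows, and its entries are independent copies of $\xi/\sqrt m$, where $\xi$ is symmetric and
$$\Pr(|\xi|\ge t)=\exp\big(-(\gamma t)^r\big),\qquad t\ge0,\qquad \gamma:=\sqrt{\Gamma(1+2/r)}. \tag{1}$$
Throughout, the exponent satisfies $1\le r\le2$. The two main theorems of [6] are the following.

**Theorem 1.** Let $B\in\mathbb C^{n\times N}$ have rank $n$ and extreme singular values $0<\sigma_{\min}\le\sigma_{\max}$, and put $\kappa:=\sigma_{\max}/\sigma_{\min}$. Let $A\in\mathbb R^{m\times n}$ be a Weibull matrix with exponent $1\le r\le2$. Suppose that $1\le s\le N$ and $m\ge c_0\kappa^2s\ln(eN/s)$. Then, with probability at least $1-2\exp(-c_1m)$,
$$\|B^\dagger(\mathbf f-\Lambda_{1,\eta}(A\mathbf f+\mathbf e))\|_p\le\frac{4}{s^{1-1/p}}\,\sigma_s(B^\dagger\mathbf f)_1+\frac{144}{\sigma_{\min}}\,s^{1/p-1/2}\,\eta \tag{2}$$
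for all $1\le p\le2$, $\mathbf f\in\mathbb C^n$, and $\mathbf e\in\mathbb C^m$ with $\|\mathbf e\|_2\le\eta$. The constants $c_0,c_1>0$ are absolute.

**Theorem 2.** Let $A\in\mathbb R^{m\times N}$ be a Weibull matrix with exponent $1\le r\le2$. Suppose that $N\ge c_2m$, and put $s_*:=m/\ln(eN/m)$. Then, with probability at least $1-3\exp(-c_1m)$,
$$\|\mathbf x-\Delta_1(A\mathbf x+\mathbf e)\|_p\le\frac{4}{s^{1-1/p}}\,\sigma_s(\mathbf x)_1+D\,s_*^{1/p-1/2}\,\|\mathbf e\|_2 \tag{3}$$
for all $1\le p\le2$, $1\le s\le c_3s_*$, $\mathbf x\in\mathbb C^N$, and $\mathbf e\in\mathbb C^m$. The constants $c_1,c_2,c_3,D>0$ are absolute.

The proofs give the unoptimized values $c_0=4\cdot10^8$, $c_1=1/324$, $c_2=10^8$, and $c_3=10^{-11}$.

In [6, Theorem 1], the constant in front of $s^{1/p-1/2}\eta$ is said to depend on $\kappa$. This agrees with (2) under the normalization $\sigma_{\max}=1$. Without a normalization, the factor $1/\sigma_{\min}$ cannot be avoided, and [6, Proposition 10] does record a dependence on $\sigma_{\min}$. To see why, take $B=\lambda\,\mathrm{Id}$, a $1$-sparse $\mathbf f\neq0$, $\mathbf e=-A\mathbf f$, and $\eta=\|A\mathbf f\|_2$, and let $\lambda\to0$.

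All the proofs we know go through a robust null space property and a quotient property. In [6], the first is derived from a modified restricted isometry property [7], a block decomposition, and a lemma on dictionaries. The second is derived from the tail estimates of [8], an auxiliary norm, and a net.

Later arguments use the small-ball method. It gives the null space property in [4, 12] and the quotient property in [11], where the real version of Theorem 2 appears as a special case. Mendelson's simplified treatment [16] of the underlying polytope inclusion combines a net with symmetrization, contraction, and Talagrand's concentration inequality. Further approaches to this inclusion use Vapnik–Chervonenkis theory [9, 17] or combinatorial estimates for half-space depth [10]. These works cover many more distributions than we do.

Our contribution is a proof of Theorems 1 and 2 that needs only elementary inequalities, a union bound for each property, and linear programming duality. It adapts three existing ideas.

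- **Rounding to integer points.** We recall this device from Makovoz's proof of the Kashin–Garnaev–Gluskin width estimate [15]; see also [14, Chapter 14]. Carried out with the dictionary and the noise term in place, it gives the null space property in one step. As in [7], measurements are evaluated in the $\ell_1$-norm.
- **Counting vertices.** This is the polar form of the facet count of Dyer, Füredi, and McDiarmid [5]; see also [3, Lemma 3]. It gives the quotient property without any approximation argument.
- **Comparison with a Gaussian variable.** That Weibull variables dominate a Gaussian one was used in [11]. We transfer the domination to sums by the convexity argument behind Kahane's contraction principle [13, Chapter 4].

Each step is proved below. Section 2 formulates the two properties. Sections 3 and 4 prove Theorems 1 and 2, respectively, each starting with the deterministic part.

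## 2 The Two Properties

We say that $A\in\mathbb R^{m\times n}$ and $B$ satisfy the *null space inequality* of order $s$ with constant $\tau$ if
$$\|B^\dagger\mathbf v\|_2\le\frac{\|B^\dagger\mathbf v\|_1}{4\sqrt s}+\tau\|A\mathbf v\|_2\qquad\text{for all }\mathbf v\in\mathbb C^n. \tag{4}$$
This is a form of the $\ell_2$-robust null space property of [6] in which no index set appears.

We say that $A\in\mathbb R^{m\times N}$ has the *quotient property* with constant $d$ if
$$\text{every }\mathbf e\in\mathbb C^m\text{ equals }A\mathbf w\text{ for some }\mathbf w\in\mathbb C^N\text{ with }\|\mathbf w\|_1\le d\sqrt{s_*}\,\|\mathbf e\|_2. \tag{5}$$

## 3 Inequality-Constrained ℓ₁-Minimization

### 3.1 Sufficiency of the Null Space Inequality

The following lemma is the usual cone argument [2], with a slack term $a$ as in [6, (11)]. Because of this term, it serves for both theorems.

**Lemma 3.** Let $\mathbf x,\mathbf z\in\mathbb C^N$, $\mathbf h:=\mathbf z-\mathbf x$, $1\le s\le N$, and $a,b\ge0$. If
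$$\|\mathbf z\|_1\le\|\mathbf x\|_1+a\qquad\text{and}\qquad\|\mathbf h\|_2\le\frac{\|\mathbf h\|_1}{4\sqrt s}+b,$$
then
$$\|\mathbf h\|_p\le\frac{4\sigma_s(\mathbf x)_1+2a}{s^{1-1/p}}+4s^{1/p-1/2}\,b,\qquad1\le p\le2 .$$

*Proof.* Let $S$ index $s$ entries of $\mathbf x$ of largest modulus. The triangle inequality on $S$ and on its complement gives
$$\|\mathbf z\|_1\ge\|\mathbf x\|_1-2\sigma_s(\mathbf x)_1+\|\mathbf h\|_1-2\|\mathbf h_S\|_1 .$$
Since $\|\mathbf h_S\|_1\le\sqrt s\|\mathbf h\|_2\le\|\mathbf h\|_1/4+\sqrt s\,b$, we obtain
$$\|\mathbf h\|_1\le M:=4\sigma_s(\mathbf x)_1+2a+4\sqrt s\,b .$$
The second hypothesis then gives $\|\mathbf h\|_2\le M/\sqrt s$. By Hölder's inequality, $\|\mathbf h\|_p\le\|\mathbf h\|_1^{2/p-1}\|\mathbf h\|_2^{2-2/p}\le M/s^{1-1/p}$. ∎

### 3.2 Auxiliary Lemmas

The first lemma contains all the estimates we need on the Weibull distribution.

**Lemma 4.** Let $X=\sum_ju_j\xi_j$, where $\mathbf u$ is a real vector with $\|\mathbf u\|_2=1$ and the $\xi_j$ are independent copies of $\xi$. Then $\mathbb EX^2=1$ and
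$$\mathbb E\,e^{|X|/2}\le e,\qquad\mathbb E|X|\ge\frac16,\qquad\Pr(|X|>t)\ge\frac{e^{-8t^2}}{36}\quad\text{for all }t\ge0. \tag{6}$$

*Proof.* By (1), $\mathbb E\xi^{2k}=\Gamma(1+2k/r)/\gamma^{2k}$. In particular, $\mathbb EX^2=\mathbb E\xi^2=1$. Since $\Gamma$ increases on $[2,\infty)$, we have $1\le\gamma\le\sqrt2$ and $\mathbb E\xi^{2k}\le(2k)!$. Hence $\mathbb Ee^{\lambda\xi}\le(1-\lambda^2)^{-1}$ for $|\lambda|<1$, and
$$\mathbb Ee^{|X|/2}\le2\,\mathbb Ee^{X/2}\le2\prod_j(1-u_j^2/4)^{-1}\le\frac{2}{1-1/4}<e .$$

For the lower bounds, let $g$ be a standard Gaussian variable, and put
$$G(x):=\Pr(|g|\ge\sqrt2\,x)=\frac2{\sqrt\pi}\int_0^\infty e^{-(x+y)^2}\,dy,\qquad x\ge0 .$$
The integral shows that $G(x)\le e^{-x^2}$. Consequently $G'(x)=-\frac{2}{\sqrt\pi}e^{-x^2}\le-G(x)$, so $G(x)\le e^{-x}$ as well. Thus $G(x)\le e^{-x^r}$, and
$$\Pr(|g|/2\ge t)=G(\sqrt2\,t)\le\Pr(|\xi|\ge t).$$
We can therefore couple the $\xi_j$ with independent copies $g_j$ of $g$ so that $|g_j|/2\le|\xi_j|$.

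Let $\varepsilon_j$ be independent random signs. The function $\mathbf b\mapsto\mathbb E\big(|\sum_j\varepsilon_ju_jb_j|-t\big)_+$ is convex and even in each $b_j$, so it is nondecreasing in each $|b_j|$. Evaluate it at $(|\xi_j|)_j$ and at $(|g_j|/2)_j$, and take expectations. Since $\sum_ju_jg_j$ is standard Gaussian, we get
$$\mathbb E(|X|-t)_+\ge\mathbb E(|g|/2-t)_+=\frac1{\sqrt{2\pi}}\int_0^\infty y\,e^{-(y+2t)^2/2}\,dy\ge\frac{e^{-4t^2}}{2\sqrt{2\pi}}\ge\frac{e^{-4t^2}}6,$$
where we used $(y+2t)^2/2\le y^2+4t^2$. The case $t=0$ is the second bound in (6). The third follows from the Cauchy–Schwarz inequality, which gives $\mathbb E(|X|-t)_+\le\Pr(|X|>t)^{1/2}$. ∎

For $\mathbf y\in\mathbb R^m$, write $\|\mathbf y\|:=\|\mathbf y\|_1/\sqrt m$, and note that $\|\mathbf y\|\le\|\mathbf y\|_2$.

**Lemma 5.** Let $A\in\mathbb R^{m\times n}$ be a Weibull matrix. For each fixed $\mathbf f\in\mathbb R^n$, with probability at least $1-2e^{-m/162}$,
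$$\tfrac1{18}\|\mathbf f\|_2\le\|A\mathbf f\|\le4\|\mathbf f\|_2. \tag{7}$$

*Proof.* We may assume that $\|\mathbf f\|_2=1$. Then $m\|A\mathbf f\|=\sum_{i=1}^m|X_i|$, where the $X_i$ are independent copies of a variable $X$ as in Lemma 4. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\mathbb Ee^{-|X|/9}\le1-\frac1{54}+\frac1{162}\le e^{-1/81}$. Markov's inequality now yields
$$\Pr\Big(\sum_i|X_i|<\frac m{18}\Big)\le e^{m/162}e^{-m/81}=e^{-m/162},\qquad\Pr\Big(\sum_i|X_i|>4m\Big)\le e^{-2m}e^m=e^{-m}.\qquad∎$$

### 3.3 Proof of the Null Space Inequality by Rounding

**Proposition 6.** Under the hypotheses of Theorem 1 with $c_0=4\cdot10^8$, the null space inequality of order $s$ holds with $\tau=18/\sigma_{\min}$, with probability at least $1-2e^{-m/324}$.

*Proof.* Put $k:=\lceil584\kappa\rceil^2s$, so that $m\ge972\,k\ln(eN/s)$. Identify $\mathbb C^N$ with $\mathbb R^{2N}$, and write $|\mathbf z|_1$ for the $\ell_1$-norm of $\mathbb R^{2N}$. Then $|\mathbf z|_1\le\sqrt2\|\mathbf z\|_1$. The real-linear map $R\mathbf z:=\operatorname{Re}(B\mathbf z)$ satisfies $\|R\mathbf z\|_2\le\sigma_{\max}\|\mathbf z\|_2$.

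Consider the set
$$Z:=\{\mathbf w\in\mathbb Z^{2N}:|\mathbf w|_1\le k\}.$$
Each of its points is an unordered sum of $k$ vectors, each of which is zero or one of the $4N$ signed basis vectors. Hence
$$\operatorname{card}(Z)\le\binom{4N+k}k\le\Big(\frac{5eN}s\Big)^k\le\Big(\frac{eN}s\Big)^{3k}\le e^{m/324}.$$
By Lemma 5 and a union bound, with probability at least $1-2e^{-m/324}$, the bounds (7) hold for $\mathbf f=R\mathbf w$ for every $\mathbf w\in Z$. We work on this event.

Let $|\mathbf z|_1=k$. Rounding the coordinates of $\mathbf z$ toward zero gives $\mathbf z=\mathbf w+\mathbf h$, with $\mathbf w\in Z$ and
$$\mathbf h\in P:=\{\mathbf h\in[-1,1]^{2N}:|\mathbf h|_1\le k\}.$$
The vertices of $P$ have coordinates in $\{0,\pm1\}$. Indeed, if a point of $P$ has two noninteger coordinates, a small amount of modulus can be moved between them in either direction. If it has exactly one, then its norm is less than $k$, and that coordinate can be moved in either direction.

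So the vertices of $P$ lie in $Z$ and have Euclidean norm at most $\sqrt k$. By convexity and the upper bound in (7),
$$\|R\mathbf h\|_2\le\sigma_{\max}\sqrt k\qquad\text{and}\qquad\|AR\mathbf h\|\le4\sigma_{\max}\sqrt k .$$
The lower bound in (7), applied to $R\mathbf w=R\mathbf z-R\mathbf h$, now gives
$$\|R\mathbf z\|_2\le18\|AR\mathbf w\|+\|R\mathbf h\|_2\le18\|AR\mathbf z\|+73\,\sigma_{\max}\frac{|\mathbf z|_1}{\sqrt k}.$$
The inequality between the outer terms is homogeneous, so it holds for every $\mathbf z$. As $A$ is real, it implies
$$\|\operatorname{Re}(B\mathbf z)\|_2\le18\|\operatorname{Re}(AB\mathbf z)\|_2+73\sqrt2\,\sigma_{\max}\frac{\|\mathbf z\|_1}{\sqrt k}.$$

Replacing $\mathbf z$ by $-i\mathbf z$ gives the same bound for imaginary parts. Combining the two bounds by the triangle inequality in the Euclidean plane, we find
$$\|B\mathbf z\|_2\le18\|AB\mathbf z\|_2+146\,\sigma_{\max}\frac{\|\mathbf z\|_1}{\sqrt k}\le18\|AB\mathbf z\|_2+\sigma_{\min}\frac{\|\mathbf z\|_1}{4\sqrt s}.$$
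Finally, take $\mathbf z=B^\dagger\mathbf v$. Then $B\mathbf z=\mathbf v$ and $\sigma_{\min}\|B^\dagger\mathbf v\|_2\le\|\mathbf v\|_2$, and (4) follows. ∎

*Proof of Theorem 1.* Work on the event of Proposition 6, and let $\mathbf g:=\Lambda_{1,\eta}(A\mathbf f+\mathbf e)$. Both $\mathbf f$ and $\mathbf g$ are feasible, so $\|B^\dagger\mathbf g\|_1\le\|B^\dagger\mathbf f\|_1$ and $\|A(\mathbf g-\mathbf f)\|_2\le2\eta$. By (4), Lemma 3 applies to $\mathbf x=B^\dagger\mathbf f$ and $\mathbf z=B^\dagger\mathbf g$, with $a=0$ and $b=36\eta/\sigma_{\min}$. Its conclusion is (2). ∎

## 4 Equality-Constrained ℓ₁-Minimization

### 4.1 Sufficiency of the Two Properties

**Lemma 7.** Let $N\ge m$. Suppose that $A\in\mathbb R^{m\times N}$ has the quotient property with constant $d$. Suppose also that $A$ and $B=\mathrm{Id}$ satisfy the null space inequality of order $s'\le s_*$ with constant $\tau$. Then (3) holds for all $1\le p\le2$, $1\le s\le s'$, $\mathbf x\in\mathbb C^N$, and $\mathbf e\in\mathbb C^m$, with $D=2d\sqrt{s_*/s'}+4\tau$.

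*Proof.* Let $\mathbf z:=\Delta_1(A\mathbf x+\mathbf e)$, and take $\mathbf w$ as in (5). Since $\mathbf x+\mathbf w$ is feasible, $\|\mathbf z\|_1\le\|\mathbf x\|_1+d\sqrt{s_*}\|\mathbf e\|_2$. Moreover, $A(\mathbf z-\mathbf x)=\mathbf e$. So Lemma 3 applies at order $s'$, with $a=d\sqrt{s_*}\|\mathbf e\|_2$ and $b=\tau\|\mathbf e\|_2$. It gives
$$\|\mathbf z-\mathbf x\|_p\le\frac{4\,\sigma_{s'}(\mathbf x)_1}{(s')^{1-1/p}}+D\,(s')^{1/p-1/2}\|\mathbf e\|_2 .$$
The claim follows from $s\le s'\le s_*$. ∎

### 4.2 Proof of the Quotient Property by Counting Vertices

**Proposition 8.** Let $A\in\mathbb R^{m\times N}$ be a Weibull matrix with exponent $1\le r\le2$, and let $N\ge10^8m$. Then $A$ has the quotient property with $d=6$, with probability at least $1-\exp(-\sqrt{mN}/240)$.

*Proof.* Let $\mathbf a_1,\dots,\mathbf a_N$ be the columns of $A$. Since the entries have a joint density, almost surely any $m$ columns are linearly independent. Then
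$$K:=\{\mathbf u\in\mathbb R^m:|\langle\mathbf a_j,\mathbf u\rangle|\le1\text{ for all }j\}$$
is a bounded polytope. For a set $T$ of $m$ indices and signs $\varepsilon\in\{\pm1\}^T$, let $\mathbf u_{T,\varepsilon}$ be the solution of the equations $\langle\mathbf a_j,\mathbf u\rangle=\varepsilon_j$, $j\in T$. Every vertex of $K$ is one of these $2^m\binom Nm$ points. The key fact is that $\mathbf u_{T,\varepsilon}$ is independent of the $N-m$ columns outside $T$.

For a fixed $\mathbf u$ with $\|\mathbf u\|_2>4\sqrt{s_*}$, Lemma 4 with $t=\frac14\sqrt{\ln(eN/m)}$ gives
$$\Pr(|\langle\mathbf a_j,\mathbf u\rangle|>1)\ge\frac1{36}\sqrt{\frac m{eN}}\ge q:=\frac1{60}\sqrt{\frac mN}.$$
Conditioning on the columns in $T$, we deduce that
$$\Pr\big(\|\mathbf u_{T,\varepsilon}\|_2>4\sqrt{s_*}\ \text{ and }\ \mathbf u_{T,\varepsilon}\in K\big)\le(1-q)^{N-m}\le e^{-qN/2}.$$
Hence the probability that some vertex of $K$ has Euclidean norm larger than $4\sqrt{s_*}$ is at most
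$$2^m\binom Nm e^{-qN/2}\le\exp\Big(m\ln\frac{2eN}m-\frac{\sqrt{mN}}{120}\Big)\le\exp\Big(-\frac{\sqrt{mN}}{240}\Big). \tag{8}$$
The last step uses $\ln(2ex)\le\sqrt x/240$ for $x\ge10^8$.

Outside this event, $K$ lies in the Euclidean ball of radius $4\sqrt{s_*}$. For $\mathbf e\in\mathbb R^m$, linear programming duality then gives
$$\min\{\|\mathbf w\|_1:\mathbf w\in\mathbb R^N,\ A\mathbf w=\mathbf e\}=\max_{\mathbf u\in K}\langle\mathbf e,\mathbf u\rangle\le4\sqrt{s_*}\,\|\mathbf e\|_2 .$$
Treating real and imaginary parts separately yields (5) with $d=4\sqrt2\le6$. ∎

*Proof of Theorem 2.* Put $c_3:=10^{-11}$, $L:=\ln(eN/m)\ge1$, and $s':=\lfloor c_3s_*\rfloor$. We may assume that $s'\ge1$, and then $s'\ge c_3s_*/2$. Since $x\mapsto x\ln(eN/x)$ increases on $(0,N]$,
$$s'\ln\frac{eN}{s'}\le\frac{c_3m}{L}\Big(L+\ln L+\ln\frac1{c_3}\Big)\le c_3\Big(2+\ln\frac1{c_3}\Big)m\le\frac m{c_0}.$$
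So Proposition 6 applies at order $s'$ with $B=\mathrm{Id}$. Its conclusion and that of Proposition 8 hold together with probability at least $1-3e^{-m/324}$. On this event, Lemma 7 gives (3) with $D=12\sqrt{2/c_3}+72$. ∎

**Remark.** With one outside result, the same count shows that $c_2$ can be any number $1+\delta>1$, provided $D$ may depend on $\delta$. Such an extension is suggested in [11, Remark 6]. By [18, Theorem 1.2], if independent real variables have densities bounded by $M$, then any linear combination of them with a unit coefficient vector has density at most $\sqrt2M$. Here $M\le\sqrt2$, so $\Pr(|X|\le t)\le4t$ in Lemma 4. For $(1+\delta)m\le N\le10^8m$, run the count with radius $d\sqrt{s_*}$, where $d:=18e^{22/\delta}$. The bound (8) is then replaced by $(2e\cdot10^8)^m(18/d)^{\delta m}\le e^{-m}$, and the rest of the argument is unchanged.

## References

[1] E. J. Candès, Y. Eldar, D. Needell, and P. Randall, *Compressed sensing with coherent and redundant dictionaries*, Appl. Comput. Harmon. Anal. 31 (2011) 59–73.

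[2] E. J. Candès, J. Romberg, and T. Tao, *Stable signal recovery from incomplete and inaccurate measurements*, Comm. Pure Appl. Math. 59 (2006) 1207–1223.

[3] D. Chakraborti, T. Tkocz, and B.-H. Vritsiou, *A note on volume thresholds for random polytopes*, arXiv:2004.01119.

[4] S. Dirksen, G. Lecué, and H. Rauhut, *On the gap between RIP-properties and sparse recovery conditions*, arXiv:1504.05073.

[5] M. E. Dyer, Z. Füredi, and C. McDiarmid, *Volumes spanned by random points in the hypercube*, Random Structures Algorithms 3 (1992) 91–106.

[6] S. Foucart, *Stability and robustness of ℓ₁-minimizations with Weibull matrices and redundant dictionaries*, Linear Algebra Appl. 441 (2014) 4–21.

[7] S. Foucart and M.-J. Lai, *Sparse recovery with pre-Gaussian random matrices*, Studia Math. 200 (2010) 91–102.

[8] E. D. Gluskin and S. Kwapień, *Tail and moment estimates for sums of independent random variables with logarithmically concave tails*, Studia Math. 114 (1995) 303–309.

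[9] O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson, and H. Rauhut, *On the geometry of polytopes generated by heavy-tailed random vectors*, arXiv:1907.07258.

[10] S. Hayakawa, T. Lyons, and H. Oberhauser, *Estimating the probability that a given vector is in the convex hull of a random sample*, arXiv:2101.04250.

[11] F. Krahmer, C. Kümmerle, and H. Rauhut, *A quotient property for matrices with heavy-tailed entries and its application to noise-blind compressed sensing*, arXiv:1806.04261.

[12] G. Lecué and S. Mendelson, *Sparse recovery under weak moment assumptions*, arXiv:1401.2188.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[14] G. G. Lorentz, M. von Golitschek, and Y. Makovoz, *Constructive Approximation: Advanced Problems*, Springer, Berlin, 1996.

[15] Y. Makovoz, *A simple proof of an inequality in the theory of n-widths*, in Constructive Theory of Functions (Varna, 1987), Sofia, 1988.

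[16] S. Mendelson, *On the geometry of random polytopes*, arXiv:1902.01664.

[17] M. Pafis and N. Tziotziou, *On the deterministic interior body of random polytopes*, arXiv:2508.15261.

[18] M. Rudelson and R. Vershynin, *Small ball probabilities for linear images of high-dimensional distributions*, Int. Math. Res. Not. (2015) 9594–9617.

[19] P. Wojtaszczyk, *Stability and instance optimality for Gaussian measurements in compressed sensing*, Found. Comput. Math. 10 (2010) 1–13.
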